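# Exact Extrapolation with Hadamard Products: Polynomial Nets beyond Their Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial neural network (PNN) of degree $N$ multiplies $N$ ReLU layers by Hadamard products. Wu et al. (2022) state that a degree-two PNN in the neural tangent kernel (NTK) regime recovers a quadratic form on all of $\mathbb R^d$ from the points $\pm e_i$, and they leave higher degrees open. We study how far this statement can be taken. For $N\ge2$, the NTK predictor never equals a nonzero polynomial, whatever the finite training set. However, the network they define lies far outside the kernel regime, and we compute its infinite-width limit on these points. With a frozen output layer, gradient flow recovers $\sum_{i\le k}\beta_ix_i^N$ exactly for every $N\ge2$. With all layers trained and $N\ge4$, the limit is random, even in the mean-field scaling, and is given by an explicit random partition of the data. The probability of exact extrapolation is $(1-2^{-N})^{k(k-1)}$ for odd $N$. For either parity it passes from zero to one at degree $2\log_2k$.

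## 1 Introduction

Exact extrapolation asks a network to recover a function everywhere from data in a bounded region. Xu et al. (2021) show that the NTK predictor of a two-layer ReLU network does so for linear targets, using only the $2d$ points $\pm e_i$. Wu et al. (2022, Theorem 6) state the analogue for degree-two PNNs and quadratic forms, and remark that their argument does not reach higher degrees.

Two observations shape any improvement of that statement. First, $x_1x_2$ vanishes at every $\pm e_i$. The labels reveal only the coefficients of pure powers, so the natural targets are diagonal in the chosen basis. Second, Wu et al. insert a factor $\sqrt{2/m}$ at every degree of a network of width $m$. The output scale is therefore of order $m^{-(N+1)/2}$, whereas the NTK scale is $m^{-1/2}$. We show that this difference decides whether exact extrapolation occurs.

Our contributions are as follows:

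- **The kernel cannot extrapolate exactly.** This holds for every $N\ge2$ and every finite training set. On the points $\pm e_i$, networks with output scale $m^{-\alpha}$, $1/2<\alpha<1$, inherit the failure (Theorem 1).
- **The network can, at every degree.** With a frozen output layer, the PNN of Wu et al. recovers every diagonal form with $k$ terms from $2k$ samples (Theorem 2).
- **Training the output layer imposes a lower bound on the degree.** For $N\ge4$ and $\alpha\ge1$ we find the law of the limiting predictor. Exact extrapolation is likely when $2^N\gg k^2$ and unlikely when $2^N\ll k^2$ (Theorem 3 and Corollary 1).

## 2 Background

### 2.1 Notation

Let $\sigma$ be the ReLU. We consider
$$f(x)=c\sum_{j=1}^m a_j\prod_{n=1}^N\sigma(w_{jn}\cdot x),\qquad c=c_0m^{-\alpha},\quad c_0>0,\tag{1}$$
with all weights initialized as independent standard Gaussians. Equation (1) of Wu et al. is the case $\alpha=(N+1)/2$. The mean-field scaling is $\alpha=1$. We call $\theta_j=(a_j,w_{j1},\dots,w_{jN})$ a *neuron*.

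The target and the data are
$$p(x)=\sum_{i=1}^k\beta_ix_i^N,\qquad \mathcal X=\{\pm e_1,\dots,\pm e_k\},\qquad y_z=p(z),\tag{2}$$
where $1\le k\le d$ and all $\beta_i\ne0$. By rotation invariance, any orthonormal basis may be used. In particular, (2) covers every nonzero quadratic form, sampled on its eigenvectors.

Put $\epsilon_z=\operatorname{sign}y_z$ and $r_z=y_z-f(z)$. We run gradient flow on $\frac12\sum_zr_z^2$ with $\sigma'(0)=0$; Appendix A.1 makes this precise. The output weights $a_j$ are either *frozen* or *trained*. Wu et al. freeze them in their stability proof and include them in their kernel. We write $f_\infty$ for the limit of the flow and
$$\mathrm{Err}=\sup_{x\ne0}\frac{|f_\infty(x)-p(x)|}{\|x\|^N}.$$

Limits are taken as $m\to\infty$ with $N,d,p,c_0,\alpha$ fixed. Constants $C$ may depend on these and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

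### 2.2 Neural tangent kernel

Let $\vartheta$ be the angle between $x$ and $x'$. The NTK of (1), divided by $c^2m$, converges to
$$K(x,x')=N\langle x,x'\rangle\kappa_1\kappa_2^{N-1}+\chi\kappa_2^N,\tag{3}$$
$$\kappa_1=\frac{\pi-\vartheta}{2\pi},\qquad \kappa_2=\|x\|\|x'\|\frac{\sin\vartheta+(\pi-\vartheta)\cos\vartheta}{2\pi}.$$
Here $\chi=1$ for trained output weights and $\chi=0$ for frozen ones. The $\kappa_i$ are the arc-cosine kernels of Cho and Saul (2009). For $\chi=1$, this is the kernel of Wu et al. up to positive factors on its two terms. Chizat et al. (2019) and Woodworth et al. (2020) explain how the output scale governs the validity of such kernel approximations.

### 2.3 Training beyond the kernel regime

The closest result is due to Boursier et al. (2022), who treat $N=1$ with orthonormal inputs and vanishing initialization. There, one hidden direction fits all positive labels and another fits all negative labels.

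Ge et al. (2021) and Ren et al. (2025) show that orthogonal components of a target are learned in sequence by neurons favored at initialization. We borrow from Ren et al. the idea of ranking neurons by idealized blow-up times and using the gaps between those times. Yarotsky et al. (2026) classify learning regimes for decomposing an identity tensor. In these three works the loss determines the target. Our $2k$ samples leave it undetermined, so the question is which interpolant is selected.

Glasgow et al. (2025, Section 5.3) note that rare neurons can dominate at infinite width when the weights are unbounded. Theorem 3 gives the resulting limit law in our setting. We know of no earlier result of this form.

## 3 Analysis of polynomial neural networks

We treat the kernel regime in Section 3.1, the frozen output layer in Section 3.2, and full training in Section 3.3.

### 3.1 The kernel regime

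**Theorem 1 (No exact extrapolation by the kernel).** *Let $N,d\ge2$, with either choice of $\chi$.*

1. *No finite linear combination of functions $K(\cdot,x_i)$ is a nonzero polynomial. The same holds if the two terms of (3) are multiplied by positive constants.*
2. *Let $1/2<\alpha<1$ and train on (2). Then the flow converges w.h.p., and $f_\infty$ converges pointwise in probability to the kernel interpolant. Hence $\mathrm{Err}\ge1/C$ w.h.p.*

**Remark:** Part 1 shows that Theorem 6 of Wu et al. fails for the kernel predictor, even for diagonal targets. Each training point creates a kink. For $N=1$ the antipodal point can cancel it, which makes the result of Xu et al. possible. A product of ReLUs removes this cancellation.

The proof is in Appendix B. Part 2 is a standard lazy-training argument, included to locate the threshold in $\alpha$.

### 3.2 Frozen output layer

**Theorem 2 (Exact extrapolation at every degree).** *Freeze the output weights and train on (2). Suppose that $N\ge3$ and $\alpha\ge1$, or that $N=2$ and $1<\alpha<2$. Then the flow converges to zero loss w.h.p., and $\mathrm{Err}\to0$ in probability. In particular, this holds at the scale $\alpha=(N+1)/2$ for every $N\ge2$.*

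**Remark:** By Theorem 1, the threshold $\alpha=1$ cannot be lowered. Two different mechanisms are at work. For $N\ge3$, one neuron fits each point, and its $N$ factors align with that point. For $N=2$, many neurons share the fit and mix the coordinates, but their cross terms cancel on average. The proof is in Appendix C.

### 3.3 All layers trained

A neuron that fits one point now acquires a large output weight. It can then fit other points before their own best neurons have grown. The following partition records this process.

**Definition 1.** List $\mathcal X$ by decreasing $|y_z|$, breaking ties uniformly at random. Each $z$ independently draws a set $R_z$ as follows. Independently for each $i\le k$ with $e_i\neq\pm z$, it includes $e_i$ with probability $2^{-N}$, includes $-e_i$ with probability $2^{-N}$, and otherwise includes neither.

Go through the list. Each point $z$ that is still unassigned becomes a *leader*. Its block consists of $z$ and all unassigned $z'\in R_z$ with $\epsilon_{z'}=\epsilon_z$. Call the resulting partition $\pi$. Writing $\epsilon_S$ for the common sign in a block $S$, set
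$$f_\pi(x)=\sum_{S\in\pi}\epsilon_S\,\sigma\Big(\sum_{z\in S}|y_z|^{1/N}z\cdot x\Big)^N.\tag{4}$$

**Theorem 3 (Infinite-width limit).** *Let $N\ge4$ and $\alpha\ge1$, and train all layers on (2). Then the flow converges to zero loss w.h.p., and $f_\infty$ converges in distribution to $f_\pi$ in the uniform norm on the unit ball.*

**Corollary 1 (Probability of exact extrapolation).** *In the setting of Theorem 3, fix $0<\eta<\min_i|\beta_i|$. Then $\Pr(\mathrm{Err}\le\eta)$ converges to a number $\mathsf P$ independent of $\eta$, and*
$$1-2k^22^{-N}\le\mathsf P\le\exp\big(-k(k-2)2^{-N}\big).$$
*If $k_+$ and $k_-$ count the positive and negative coefficients, then*
$$\mathsf P=\begin{cases}(1-2^{-N})^{k(k-1)},&N\text{ odd},\\[2pt](1-2^{1-N})^{k_+(k_+-1)+k_-(k_--1)},&N\text{ even and the }\beta_i\text{ distinct}.\end{cases}$$

**Remark:** A constant probability of success requires $N\ge2\log_2k-O(1)$, even at infinite width. There is no conflict with the $O(m^{-1/2})$ stability bound of Wu et al. At their scale, our proof shows that the diagonal of the empirical NTK grows from order $m^{-N}$ to order $m^{-1}$. Its absolute change is small while its relative change diverges.

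The main difficulty is that the output weight couples the data points. A neuron could gain size on several points in turn and then overtake the best neuron of a later point. Lemma 3 excludes this through a concavity inequality that holds for any timing of the residuals. The proofs are in Appendix D.

## 4 Conclusion

Exact extrapolation from the points $\pm e_i$ extends to PNNs of every degree, and it comes from feature learning. The tangent kernel never achieves it, while the network of Wu et al. with a frozen output layer does. With all layers trained and $N\ge4$, the outcome remains random at infinite width, and the degree controls the probability of success.

## Contents of the Appendix

- Appendix A gives the equations of the flow and two lemmas on the initialization.
- Appendices B, C and D prove the results of Sections 3.1, 3.2 and 3.3.
- Appendix E discusses limitations.

## A Theoretical background

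### A.1 Equations of the flow

We rescale time so that the velocity is $-1/c$ times the gradient. Put $u_{jzn}=w_{jn}\cdot z$ and $g_{jzn}=u_{jzn}(0)$. Call $(j,z)$ a *unit* if $g_{jzn}>0$ for all $n$. Distinct units use disjoint hidden coordinates. Hidden coordinates outside the units have zero gradient and never move.

If a factor of a unit reaches zero, the gradient of that unit vanishes, and we keep it fixed from then on. There are finitely many such events, and between them the flow solves a polynomial ODE. The loss decreases, so $\|r\|\le C$ w.h.p. The displacement by time $t$ is at most $(t\|r(0)\|^2/2c)^{1/2}$, so the flow exists for all time.

Put $P_{jz}=\prod_n\sigma(u_{jzn})$. Until a unit stops, $\dot u_{jzn}=r_za_jP_{jz}/u_{jzn}$. Hence
$$u_{jzn}^2=g_{jzn}^2+s_{jz},\qquad \dot s_{jz}=2r_za_jP_{jz},\qquad f(z)=c\sum_ja_jP_{jz},\tag{5}$$
with $s_{jz}(0)=0$. We set $s_{jz}=0$ for non-units. If the output is trained, then $\dot a_j=\sum_zr_zP_{jz}$. This gives the usual balance laws (cf. Du et al., 2018):
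$$a_j^2=a_j(0)^2+\sum_zs_{jz},\qquad \|\theta_j\|^2-(N+1)a_j^2\ \text{ is constant}.\tag{6}$$
In both cases $\|\dot\theta_j\|\le C\|r\|\|\theta_j\|^N$. With $P_j=(P_{jz})_z$,
$$\dot r=-Hr,\qquad H=\operatorname{diag}(D_z)+\chi c\sum_jP_jP_j^\top,\qquad D_z=c\sum_{j:P_{jz}>0}a_j^2\sum_n\frac{P_{jz}^2}{u_{jzn}^2}.\tag{7}$$

We use the quantities
$$b_z(t)=\int_0^t|r_z|,\qquad \lambda^2=\frac{2\log m}{N+1},\qquad \delta=\frac{\log\lambda}{\lambda^2},\qquad \gamma=\lambda^{-2.2}.$$
By the chi-square tail, each neuron satisfies
$$\|\theta_j(0)\|^2\le(N+1)\lambda^2(1+C\delta)\tag{8}$$
with probability $1-o(1/m)$. We work on the event that (8) holds for all $j$.

### A.2 The fastest neurons

In the rest of Appendix A, let $N\ge3$. For $v=(v_0,\dots,v_N)$ with positive entries, define
$$\Theta(v)=\frac12\int_0^\infty(v_0^2+\chi s)^{-1/2}\prod_{n=1}^N(v_n^2+s)^{-1/2}\,ds.$$
Put $\Theta=\infty$ elsewhere. On the positive orthant, $\Theta$ decreases in each entry and is homogeneous of degree $1-N$.

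By the AM–GM inequality, the integral has a unique minimizer $v^*$ on $\{v\ge0:\|v\|^2=N+1\}$, and $v^*$ has positive entries. For $\chi=1$, we have $v^*=(1,\dots,1)$ and $\Theta(v^*)=1/(N-1)$. Set $B=\Theta(v^*)\lambda^{1-N}$. Then
$$\Theta(v)\ge B\big((N+1)\lambda^2/\|v\|^2\big)^{(N-1)/2}.\tag{9}$$
Compactness and Fatou's lemma give the implication
$$\|v\|^2\le(N+1)\lambda^2(1+o(1)),\quad \Theta(v)\le B(1+o(1))\quad\Longrightarrow\quad v/\lambda\to v^*.\tag{10}$$

Let $v_{jz}=(\epsilon_za_j(0),g_{jz1},\dots,g_{jzN})$ and $T_{jz}=\Theta(v_{jz})/|y_z|$. When finite, this is the blow-up time of the unit if $r_z\equiv y_z$ and all other residuals vanish. Put $T_z=\min_jT_{jz}$, and call the minimizer $j_z$ the *winner* of $z$.

**Lemma 1.** *The following hold w.h.p.*

*(a) $|y_z|T_z=B(1+O(\delta))$ and $v_{j_zz}/\lambda\to v^*$. The remaining initial coordinates of $j_z$ have absolute values in $[1/\lambda,\log\lambda]$. In particular, the winners are distinct.*

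*(b) $T_{jz}\ge(1+\gamma)T_z$ for $j\ne j_z$. For $z\neq z'$, the times $T_z$ and $T_{z'}$ differ by a factor of at least $1+\gamma$.*

*Moreover, up to $o(1)$ in total variation, the variables $|y_z|T_z$ are i.i.d., and the remaining coordinates of the winners are independent standard Gaussians, independent of these variables.*

*Proof.* Let $G(b)=\Pr(\Theta(v)\le b)$ for standard Gaussian $v$. This function is continuous, so we can choose $b_m$ with $G(b_m)=\lambda/m$.

Put $\tilde\lambda^2=\lambda^2-C\log\lambda$ with $C$ large. The box $\{v\ge\tilde\lambda v^*\}$ has probability at least a fixed multiple of $\lambda^{-N-1}e^{-(N+1)\tilde\lambda^2/2}$, which exceeds $\lambda/m$. By monotonicity of $\Theta$, it follows that $b_m\le B(1+C\delta)$.

Let $E_z$ be the set of initial values of a neuron for which $\Theta(v_{jz})\le b_m$. Consider a neuron in $E_z$ that satisfies (8). By (9) and (10), it has $\Theta(v_{jz})=B(1+O(\delta))$ and $v_{jz}/\lambda\to v^*$, and its remaining coordinates are $O(\sqrt{\log\lambda})$. It therefore lies in no other $E_{z'}$. So the sets $E_z$ have mass $\lambda/m$ and pairwise intersections of mass $o(1/m)$.

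The laws $\mathrm{Bin}(m,q)$ and $\mathrm{Poisson}(mq)$ are within $mq^2$ in total variation (Le Cam, 1960). Apply this to the number of neurons in $\bigcup_zE_z$. Up to $o(1)$, the neurons in the different $E_z$ form independent Poisson processes, each with $m$ times the Gaussian measure as intensity. Each process is nonempty w.h.p. Since $E_z$ and $T_{jz}$ involve only $v_{jz}$, the last assertion of the lemma follows, and so does (a).

For (b), the density of $(1+\gamma)^{1/(N-1)}v$ at a point $u$ is at most $e^{\gamma\|u\|^2}$ times that of $v$. Split at $\|u\|^2=4\log m$ and use $\gamma\log m\to0$. Uniformly in $b$,
$$mG((1+\gamma)b)-mG(b)\le o(1)\,(1+mG(b)).$$
In each Poisson process, the values $mG(\Theta)$ arrive at unit rate. The first arrival is tight, so w.h.p. no further value of $\Theta$ lies within a factor $1+\gamma$ of the first. Also, uniformly in $b$,
$$\Pr\big(b\le|y_z|T_z\le(1+\gamma)b\big)\le o(1)\,(1+mG(b))e^{-mG(b)}+o(1)=o(1).$$
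Independence of the processes now gives the second claim in (b). ∎

### A.3 The remaining neurons

**Lemma 2.** *There is a constant $\rho_0>0$ such that the following hold w.h.p. on any interval $[0,t]$ with $\max_zb_z(t)\le2B$.*

*(a) A neuron whose norm is at most $\rho_0\lambda$ at some time at most doubles that norm afterwards.*

*(b) Suppose all neurons outside a set $\mathcal J$, with $|\mathcal J|\le2k$, have norm at most $\lambda^4$. Then their total contribution to $f$ is $O(\lambda^{1-N})$, uniformly on the unit ball.*

*Proof.* Before doubling its norm, a neuron of norm $R$ moves by at most $C\lambda^{1-N}R^N$. This is less than $R$ if $R\le\rho_0\lambda$ and $\rho_0$ is small. This proves (a).

For some constant $\varepsilon>0$, the following hold w.h.p. at initialization:

- $\sum_j(1+\|\theta_j\|)^{2N}\le Cm$, by the law of large numbers.
- At most $m^{1-\varepsilon}$ neurons have norm above $\rho_0\lambda$, by Markov's inequality.
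- $|f|\le m^{-\varepsilon}$ on the unit ball. Indeed, $f$ is $C$-Lipschitz there, and $\Pr(|f(x)|>m^{-1/4})\le Cm^{-1/2}$. Take a union bound over an $m^{-1/(4d)}$-net.

Neurons of initial norm at most $\rho_0\lambda$ change $f$ by at most $Cc\lambda^{1-N}\sum_j\|\theta_j(0)\|^{2N}\le C\lambda^{1-N}$. The other neurons outside $\mathcal J$ change it by at most $cm^{1-\varepsilon}\lambda^C$. The initial contribution of $\mathcal J$ is at most $c\lambda^C$. ∎

## B Proof of Theorem 1

*Part 1.* By homogeneity, we may take the $x_i$ to be distinct unit vectors. On the sphere, $K$ is a smooth function of $\vartheta\in[0,\pi]$, and
$$\kappa_2'(0)=\kappa_2(\pi)=\kappa_2'(\pi)=0,\qquad \kappa_1'(0)\neq0.$$
Since $N\ge2$, the derivative of $K$ is nonzero at $\vartheta=0$ and zero at $\vartheta=\pi$. Thus $K(\cdot,x_i)$ is differentiable everywhere on the sphere except at $x_i$. A combination with a nonzero coefficient at $x_i$ is not differentiable there, so it is not a polynomial.

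*Part 2.* Let $\eta=1/(cm)$, which decays as a power of $m$. While $\int_0^t\|r\|\le\lambda\eta$, each neuron moves by at most $\eta\lambda^C$. For each $z$, a positive fraction of the neurons start with $|a_j|\ge1$ and all $g_{jzn}\ge1$. Hence $H\succeq I/(C\eta)$ by (7), which gives $\int_0^t\|r\|\le C\eta$. The bounds therefore hold for all time, and the flow converges to zero loss.

Fix $x\neq0$. W.h.p., all but $m\eta^{1/4}$ neurons start with every preactivation on $\mathcal X\cup\{x\}$ at least $\sqrt\eta$ in absolute value. Their gradients at these points change by at most $\eta\lambda^C$. Each exceptional neuron changes $f(x)$ at rate at most $c\lambda^C\|r\|$. By the law of large numbers, uniformly in time,
$$\eta\,\frac{d}{dt}f(x)=\sum_zK(x,z)r_z+o(1)\|r\|.$$
Since $\alpha>1/2$, the initial output tends to zero. Hence $f_\infty(x)=\sum_zK(x,z)\zeta_z+o(1)$, where $\zeta=\eta^{-1}\int_0^\infty r$. The Gram matrix $\mathbf K=\lim\eta H(0)$ is positive definite. Taking $x\in\mathcal X$ gives $\zeta=\mathbf K^{-1}y+o(1)$. By Part 1, the limit differs from $p$ at some point. ∎

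## C Proof of Theorem 2

With frozen $a_j$, different data points evolve separately. While $r_z$ has sign $\epsilon_z$, equation (5) reads $ds_{jz}/db_z=2\epsilon_za_jP_{jz}$. Units with $\epsilon_za_j>0$ grow, and the others shrink.

Thus $\epsilon_zf(z)=F_z(b_z)$ for a locally Lipschitz function $F_z$. W.h.p., $F_z(0)=o(1)$ and $F_z$ increases strictly to infinity on its domain. Since $\dot b_z=|y_z|-F_z(b_z)$, the quantity $b_z$ increases to the root $b_z^*$ of $F_z=|y_z|$. So the flow converges to zero loss.

### C.1 Degree at least three

The winner has not blown up, so $b_z^*<|y_z|T_z\le2B$. Consider a growing unit with $j\ne j_z$ and final value $s$. By Lemma 1(b), at least a fraction $\gamma/2$ of the integral defining $\Theta(v_{jz})$ lies beyond $s$. Together with (8), this gives $s^{1-N/2}\ge\gamma\lambda^{2-N}/C$, and hence $s\le\lambda^7$.

By Lemma 2, the neurons that are not winners contribute $o(1)$. The winner of $z'\ne z$ contributes at most $c\lambda^C$ to $f(z)$. So $c|a_j|P_{jz}=|y_z|+o(1)$ for $j=j_z$. Also $w_{jn}=\sqrt{s_{jz}}\,z+O(\lambda^4)$, and therefore
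$$(c|a_j|)^{1/N}w_{jn}=|y_z|^{1/N}z+o(1).$$
Uniformly on the unit ball, $f_\infty(x)=\sum_zy_z\sigma(z\cdot x)^N+o(1)=p(x)+o(1)$.

### C.2 Degree two

Define $\xi_j\in\mathbb R^d$ from the initial weights by
$$\xi_{ji}=\tfrac12(w_{j1,i}+w_{j2,i})\,\mathbf 1\{w_{j1,i}w_{j2,i}>0\}.$$
Its entries are i.i.d., symmetric and independent of $a_j$. Put $\nu=\frac12\mathbb E\xi_{ji}^2$.

In a growing unit, the sum of the two factors is multiplied by $e^{|a_j|b_z}$, and their difference by $e^{-|a_j|b_z}$. Since $cm\lambda^3\to0$, uniformly in $b\ge0$,
$$F_z(b)=c\sum_j\sigma(\epsilon_za_j)\,\sigma(\xi_j\cdot z)^2e^{2|a_j|b}+o(1).\tag{11}$$
The final weights are $w_{jn}=\bar w_j+O(\lambda)$, where
$$\bar w_j=\sum_{z:\ \epsilon_za_j>0}\sigma(\xi_j\cdot z)\,e^{|a_j|b_z^*}\,z.$$
Equation (11) gives $c\sum_j|a_j|\|\bar w_j\|^2\le C$. By Cauchy–Schwarz, uniformly on the unit ball,
$$f_\infty(x)=c\sum_ja_j\,\sigma(\bar w_j\cdot x)^2+o(1).\tag{12}$$
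The sum is $C$-Lipschitz there, so it suffices to find its pointwise limit.

We use the truncation familiar from sums of random exponentials (Ben Arous et al., 2005). For standard Gaussian $a$, choose $b_0$ with
$$1=cm\,\mathbb E[\sigma(a)e^{2ab_0}]=cm\,e^{2b_0^2}\,\mathbb E\sigma(a+2b_0).$$
Then $2b_0^2=(\alpha-1+o(1))\log m$. Put
$$\omega_j^\pm=c\,\sigma(\pm a_j)e^{2|a_j|b_0},\qquad \mathcal I=\{j:\ ||a_j|-2b_0|\le\sqrt{b_0}\}.$$
The expected total weight is one for each sign. By the same Gaussian shift, the expected weight outside $\mathcal I$ tends to zero. On $\mathcal I$ we have $\omega_j^\pm\le m^{\alpha-2+o(1)}\to0$. For every $\varphi$ of at most quadratic growth, the inequalities of Chebyshev and Markov give, in probability,
$$\sum_{j\in\mathcal I}\omega_j^\pm\varphi(\xi_j)\to\mathbb E\varphi(\xi),\qquad\sum_{j\notin\mathcal I}\omega_j^\pm(1+\|\xi_j\|^2)\to0.\tag{13}$$

For bounded $h$, the factor $e^{|a_j|h/(2b_0)}$ is bounded for all $j$ by (8), and it equals $e^h+o(1)$ on $\mathcal I$. So $F_z(b_0+h/(2b_0))\to\nu e^{2h}$. By monotonicity, $b_z^*=b_0+h_z/(2b_0)$ with $e^{2h_z}\to|y_z|/\nu$. Substituting into (12) and using (13),
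$$f_\infty(x)\to\sum_\pm\pm\frac1\nu\,\mathbb E\,\sigma\Big(\sum_{i:\ \pm\beta_i>0}|\beta_i|^{1/2}\xi_ix_i\Big)^2=\sum_i\beta_ix_i^2.$$
The last step uses $\mathbb E\sigma(Z)^2=\frac12\mathbb EZ^2$ for symmetric $Z$. ∎

## D Proofs for full training

Here $N\ge4$ and $\chi=1$, so $2B\le\lambda^{-3}$. Put $\Lambda=\lambda^{1.8}$ and $M=c^{-1/(N+1)}$. Since $M$ grows as a power of $m$, it dominates every power of $\lambda$.

Call a unit *small* if its initial factors are at most $\log\lambda$. While a small unit has $s_{jz}\le1$,
$$P_{jz}\le\lambda^{0.1},\qquad|\dot s_{jz}|\le2\lambda^{0.1}|a_j||r_z|.\tag{14}$$

### D.1 Which neurons can become large

**Lemma 3.** *Suppose $|a_j|$ first reaches $\Lambda$ at time $t$. Suppose also that, for every $z$,*
$$b_z(t)\le B(1+C\delta),\qquad\int_0^t\sigma(-\epsilon_zr_z)\le B/2.$$
*Then some $z$ satisfies $\Theta(v_{jz})\le b_z(t)+CB\lambda^{-2.4}$.*

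*Proof.* Drop the index $j$, write $a_0=a(0)$, and let $z$ range over the units of this neuron.

*Step 1: all units but one are small.* Define
$$q_z=\frac1N\sum_ng_{zn}^2,\qquad q=\sum_zq_z,\qquad q_*=\max_zq_z,\qquad\rho=q_*/q.$$
Let $\bar s_z=\int\sigma(\dot s_z)\ge s_z$ be the positive variation of $s_z$. Put $Z=\sum_z\bar s_z$ and $A=(a_0^2+Z)^{1/2}$. By (6), $|a|\le A$. By AM–GM,
$$\dot{\bar s}_z\le2|r_z|A\,(q_z+\bar s_z)^{N/2}.$$
With $\psi(u)=\frac12\int_0^u(1+w)^{-N/2}dw$, this gives
$$\int_0^tA^{-1}\,d\psi(\bar s_z/q_z)\le q_z^{N/2-1}b_z(t).\tag{15}$$

The function $\psi$ is increasing and concave, and $\psi(0)=0$. So $\sum_z\psi(\bar s_z/q_z)\ge\psi(Z/q_*)$ at all times, with equality at time zero. Since $A^{-1}$ is positive and nonincreasing, integration by parts gives
$$\sum_z\int_0^tA^{-1}d\psi(\bar s_z/q_z)\ge\int_0^tA^{-1}d\psi(Z/q_*).$$
As $N\ge4$, we have $\sum_z(q_z/q_*)^{N/2-1}\le1/\rho$. Summing (15) therefore yields
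$$\max_zb_z(t)\ge\frac\rho2\int_0^{Z(t)}\frac{ds}{(a_0^2+s)^{1/2}(q_*+s)^{N/2}}=\frac{\rho^{2-N/2}}2\int_0^{Z(t)/\rho}\frac{du}{(a_0^2+\rho u)^{1/2}(q+u)^{N/2}}.$$

Set $Q=(a_0^2+Nq)/(N+1)$ and $\omega=(N+\rho)/(N+1)$. By AM–GM, the last denominator is at most $(Q+\omega u)^{(N+1)/2}$. Moreover $\rho^{2-N/2}\ge1$, $Z(t)\ge\Lambda^2/2$, and $\Lambda^{1-N}\le CB\lambda^{-2.4}$. Hence
$$B(1+C\delta)\ge\frac B\omega\Big(\frac{\lambda^2}{Q}\Big)^{(N-1)/2}-CB\lambda^{-2.4}.$$
By (8), $Q\le\lambda^2(1+C\delta)$. So $1-\rho\le C\delta$, which gives $q-q_*\le C\log\lambda$. All units are therefore small except the one attaining $q_*$, which we now call $z$.

*Step 2: the remaining unit.* Up to time $t$, (14) bounds $|s_{z'}|$ by $2\lambda^{0.1}\Lambda\lambda^{-3}=2\lambda^{-1.1}$ for each $z'\neq z$. Thus $|a^2-a_0^2-s_z|\le1/\lambda$. Put $\tilde v=((a_0^2+1/\lambda)^{1/2},g_{z1},\dots,g_{zN})$. Then
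$$\dot{\bar s}_z\le2|r_z|\prod_{n=0}^N(\tilde v_n^2+\bar s_z)^{1/2},\qquad\bar s_z(t)\ge\Lambda^2/2.$$
Separating variables gives
$$\Theta(\tilde v)\le b_z(t)+CB\lambda^{-2.4}.\tag{16}$$
By (10), $\tilde v/\lambda\to(1,\dots,1)$. Replacing $\tilde v_0$ by $|a_0|$ therefore changes $\Theta$ by a factor $1+O(\lambda^{-3})$. It remains to show that $\epsilon_za_0>0$.

*Step 3: the sign.* If $a$ vanished before time $t$, then (6), (8) and $|a_0|\sim\lambda$ would give $\|\theta\|=o(\lambda)$ at that moment. Lemma 2(a) would then keep $|a|$ below $\Lambda$. So $a$ has constant sign.

If $\epsilon_za<0$, then $s_z$ increases only when $\epsilon_zr_z<0$. In that case (16) holds with $B/2$ in place of $b_z(t)$, which contradicts (9). ∎

### D.2 Proof of Theorem 3

Construct a partition from the initial weights. List the points by increasing $T_z$, let $R_z=\{z'\ne z:(j_z,z')\text{ is a unit}\}$, and form blocks as in Definition 1. By Lemma 1, the law of this partition converges to the law in Definition 1. It suffices to show that $f_\infty=f_\pi+o(1)$ w.h.p. for this $\pi$.

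Let $L(z)$ be the leader of the block containing $z$. Put $J(z)=j_{L(z)}$ and $t_z=T_{L(z)}\le T_z$. Call $(J(z),z)$ the *designated* unit of $z$, and let $\mathcal J=\{J(z):z\in\mathcal X\}$. Let $t^*\le\infty$ be the first time at which one of the following fails:

- **(H1)** $b_z<2B$ for every $z$.
- **(H2)** $|a_j|<\Lambda$ for every $j\notin\mathcal J$.
- **(H3)** $s_{jz}<1$ for every non-designated unit with $j\in\mathcal J$.

The units in (H3) are small by Lemma 1(a). Steps 1–5 work up to time $t^*$ and show that none of the three conditions can fail.

*Step 1: the outputs.* By (H2) and (6), neurons outside $\mathcal J$ have norm at most $C\Lambda$. By Lemma 2, they contribute $O(\lambda^{-3})$ to $f$.

Let $\hat a=\max_{j\in\mathcal J}|a_j|$, and suppose $\hat a\ge M$. By (6) and (H3), the maximizing neuron has a designated unit with $s_{jz}\ge\hat a^2/C$. Then
$$C\ge|f(z)|\ge c\hat a^{N+1}/C-Cc\hat a\lambda^{0.1}-C\lambda^{-3}.$$
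So $\hat a\le CM$ at all times, and every $s_{jz}\le CM^2$ by (6). Consequently,
$$f(z)=c\,a_{J(z)}P_{J(z)z}+O(\lambda^{-3}).\tag{17}$$
In particular,
$$s_{J(z)z}\le(M/\lambda)^2\quad\Longrightarrow\quad r_z=y_z\big(1+O(\lambda^{-3})\big).\tag{18}$$

Let $\tau_z$ be the first time at which $s_{J(z)z}=(M/\lambda)^2$, or $t^*$ if there is none. At or above this level, (6) gives $|a_{J(z)}|\ge M/(2\lambda)$, so the sign of $a_{J(z)}$ cannot change. The level is first reached from below, so (5) and (18) show that this sign is $\epsilon_z$. The same equations give $\dot s_{J(z)z}>0$ whenever the unit is at the level. Hence
$$s_{J(z)z}\ge(M/\lambda)^2,\qquad\epsilon_za_{J(z)}\ge M/(2\lambda)\qquad\text{for }\tau_z<t\le t^*.\tag{19}$$

*Step 2: the residual after $\tau_z$.* We claim that
$$\int_{\tau_z}^{t^*}|r_z|\le\lambda^CM^{1-N}.\tag{20}$$
By (7) and (19), $D_z\ge\mu:=M^{N-1}\lambda^{-2N}/4$ after $\tau_z$. The set $\mathcal F=\{z:\tau_z<t\}$ changes at most $2k$ times. While it is constant, for almost every $t$,
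$$\frac d{dt}\|r_{\mathcal F}\|\le-\mu\|r_{\mathcal F}\|+\sum_{z\in\mathcal F,\ z'\notin\mathcal F}c\sum_jP_{jz}P_{jz'}|r_{z'}|.$$
Since $\|r\|\le C$, it suffices to bound the time integral of the last term by $\lambda^C$.

Neurons outside $\mathcal J$ contribute at most $Ccm\Lambda^{2N}B\le\lambda^C$. For $j\in\mathcal J$ we have $cP_{jz}\le C/M$, so it suffices to show that
$$\int_0^{\tau_{z'}}P_{jz'}|r_{z'}|\le CM.$$
Times with $s_{jz'}\le\lambda^3$ contribute at most $\lambda^C$, by (H1). Only a designated unit can exceed this level. Above it, $|a_j|\ge(s_{jz'}/2)^{1/2}$, and both $a_j$ and $r_{z'}$ keep their signs. So $s_{jz'}$, having entered from below, increases until $\tau_{z'}$. There $P_{jz'}|r_{z'}|=\dot s_{jz'}/(2|a_j|)$, whose integral is at most $\int_0^{M^2}(2s)^{-1/2}ds\le CM$. This proves (20).

*Step 3: the times $\tau_z$.* We claim that
$$\tau_z\le(1+C\lambda^{-3})\,t_z.\tag{21}$$

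First let $z$ be a leader and $j=j_z$. Initially $\epsilon_za_j\sim\lambda$. While this sign persists on $[0,\tau_z]$, we have $s_{jz}\ge0$, and each other unit has $s\ge-\log^2\lambda$. By (6), $a_j$ cannot vanish. Together with (19), this shows that $\epsilon_za_j>0$ up to time $t^*$.

By (5), (18) and Lemma 1(a),
$$\int_0^{\tau_z}|a_j|\,dt\le C\int_0^\infty\prod_n(g_{jzn}^2+s)^{-1/2}ds\le C\lambda^{2-N}\le C\lambda^{-2}.$$
By (14), every other unit of $j$ has $|s|\le C\lambda^{-1.9}$ on $[0,\tau_z]$. On this interval, (5), (6) and (18) therefore give
$$\dot s_{jz}\ge2(1-C\lambda^{-3})|y_z|\,(a_j(0)^2+s_{jz})^{1/2}\prod_n(g_{jzn}^2+s_{jz})^{1/2}.$$
Separating variables proves (21) for $z$.

Now let $z'$ be another point of the same block. Since $\epsilon_{z'}=\epsilon_z$, the value $s_{jz'}$ increases on $[0,\tau_{z'}]$. Between $\tau_z$ and $\tau_{z'}$, (19) and Lemma 1(a) give
$$\dot s_{jz'}\ge\frac M{C\lambda}(\lambda^{-2}+s_{jz'})^{N/2}.$$
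Thus $\tau_{z'}\le\tau_z+C\lambda^{N-1}/M$, which proves (21) for $z'$.

Combining (18), (20) and (21), for $t\le t^*$,
$$b_z(t)\le(1+C\lambda^{-3})|y_z|\min(t,t_z)+\lambda^CM^{1-N}\le B(1+C\delta).\tag{22}$$
So (H1) cannot fail. Moreover, $\epsilon_zr_z<0$ is possible only after $\tau_z$. By (20), both hypotheses of Lemma 3 hold.

*Step 4: condition (H2).* Suppose some $|a_j|$ first reaches $\Lambda$ at a time $t\le t^*$. By Lemma 3, (22) and $|y_z|T_{jz}\ge B/2$, there is a point $z$ with
$$T_{jz}\le(1+C\lambda^{-2.4})\min(t,t_z).$$
We have $t_z\le T_z\le T_{jz}$ and $\lambda^{-2.4}=o(\gamma)$. The gaps in Lemma 1(b) force $j=j_z$ and $L(z)=z$. Hence $j\in\mathcal J$, and (H2) cannot fail.

The winners are distinct, so the same inequality shows that, for each leader $z$,
$$|a_{j_z}|<\Lambda\qquad\text{up to time }\min\big(t^*,(1-\gamma/2)T_z\big).\tag{23}$$

*Step 5: condition (H3).* Let $z$ be a leader and $(j_z,z')$ a non-designated unit.

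If $\epsilon_{z'}\ne\epsilon_z$, then $s_{j_zz'}$ is nonincreasing on $[0,\tau_{z'}]$. If $\epsilon_{z'}=\epsilon_z$, then $z'$ belongs to the block of an earlier leader. Lemma 1(b) and (21) give $\tau_{z'}\le(1-\gamma/2)T_z$. By (23), (14) and (H1), $s_{j_zz'}\le2\lambda^{-1.1}$ on $[0,\tau_{z'}]$.

In both cases, (14), (20) and $|a_{j_z}|\le CM$ bound any later increase by $\lambda^CM^{2-N}=o(1)$. So (H3) cannot fail.

*Step 6: the limit.* We conclude that $t^*=\infty$. The weights are bounded and $\int_0^\infty\|r\|<\infty$. Hence the flow converges, and its limit has $r=0$.

Let $S$ be a block with neuron $j$. In the limit, $a_j$ has sign $\epsilon_S$. By (5), (17), (19) and (H3),
$$w_{jn}=\sum_{z\in S}\sqrt{s_{jz}}\,z+O(\lambda),\qquad c|a_j|s_{jz}^{N/2}=|y_z|+o(1)\quad(z\in S).$$
Since $(c|a_j|)^{1/N}\le C/M$, for every $n$ we obtain
$$(c|a_j|)^{1/N}w_{jn}=\sum_{z\in S}|y_z|^{1/N}z+o(1).$$
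So this neuron contributes the term of (4) indexed by $S$, up to $o(1)$ uniformly on the unit ball. The neurons outside $\mathcal J$ contribute $O(\lambda^{-3})$. ∎

### D.3 Proof of Corollary 1

If all blocks are singletons, then $f_\pi(x)=\sum_zy_z\sigma(z\cdot x)^N=p(x)$.

Suppose instead that a block contains distinct points $z,z'$. No block contains an antipodal pair, so $x=(z+z')/\sqrt2$ is a unit vector, and only this block contributes to $f_\pi(x)$. Therefore
$$|f_\pi(x)-p(x)|=\frac{(|y_z|^{1/N}+|y_{z'}|^{1/N})^N-|y_z|-|y_{z'}|}{2^{N/2}}\ge\frac{2^N-2}{2^{N/2}}\min_i|\beta_i|>\eta.$$
By Theorem 3, $\mathsf P$ is the probability that all blocks are singletons. This happens exactly when no $R_z$ contains a later point of the same sign.

For $e_i\ne\pm z$, let $n_{zi}$ count the points among $\pm e_i$ that follow $z$ and share its sign. Given the order, the probability is $\prod_{z,i}(1-2^{-N}n_{zi})$.

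For odd $N$, each sign occurs once on each axis, so exactly $k(k-1)$ of the $n_{zi}$ equal one and the rest vanish. For even $N$ with distinct coefficients, each pair of axes with the same sign gives two factors $1-2^{1-N}$. This proves both formulas.

In general, $\sum_{z,i}n_{zi}$ counts the non-antipodal pairs of points with equal signs, so it lies between $k(k-2)$ and $2k^2$. The two bounds follow from $1-\sum u_l\le\prod(1-u_l)\le e^{-\sum u_l}$ for $u_l\in[0,1]$. ∎

## E Limitations

Only the first part of Theorem 1 covers arbitrary finite training sets. The other results use exactly the points in (2), and we make no claim about larger sets that contain them. The results concern gradient flow as the width tends to infinity. Several error terms decay only as powers of $\log m$, so the proofs give no useful bound at practical widths. The limit law for full training remains open for $N=2,3$, where the proof of Lemma 3 does not apply.
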